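\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\nxt}{\mathrm{succ}}
\newcommand{\last}{\mathrm{end}}

\title{Read-only Successor Search\\The Price of Linearizability in Bounded Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Introduction}

ELB-trees~\cite{elb} give up linearizability in the hope of gaining speed. This technical report proves that the gain can be exponential for a search that returns the least key in a range, when memory is bounded and the search may not write to it. We prove a lower bound for linearizable searches, match it in the deterministic case, and give a faster structure with the ELB semantics.

The object we study is a set of at most $n$ integer keys from $(0;u)$, where $u=2^L$. It is stored in $m$ words of $O(L)$ bits and has 3 operations:
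\begin{itemize}
\item Search($e_1,e_2$) reports the least key in $[e_1;e_2]$, or $0$ if there is none. It never writes to shared memory, and its cost is its number of reads.
\item Remove($e_1,e_2$) deletes and reports the least key in $[e_1;e_2]$, or reports $0$.
\item Insert($e$) makes $e$ a member of the set.
\end{itemize}
A linearizable search must give an answer that was right at some moment while it ran. The ELB semantics ask for less: the answer was present at some moment, and no smaller matching key was present throughout. The report~\cite{elb} states the second clause for Remove, and we ask it of Search as well. Our lower bounds concern this least-key search. They do not cover a search that may report any matching key.

Assume $n\le u^{1-\varepsilon}$ for a constant $\varepsilon>0$, and $n\le m\le u$. We prove the following.
\begin{enumerate}
\item For $n\ge \log u$ and $m\ge n\log^2u$, the worst-case cost of deterministic linearizable search is
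\[ \Theta\left(\frac{\log u}{\log (m/n)}\right). \]
The lower bound needs only one updater, one searcher and $u$ updates, so it also applies to structures whose version counters never wrap around. The upper bound reuses memory immediately, needs no version counters, and never restarts a search.
\item With $m=n\log^2u$, searches with the ELB semantics take $O(\log\log u)$ reads. This is deterministic for $n\le \log u/\log\log u$. For larger $n$ it holds in expectation, given a shared hash function and at most $u$ updates fixed in advance.
\item In the same two settings linearizable search is exponentially slower. It needs $\Omega(\log u/(\log\log u)^2)$ reads deterministically when $n=\lfloor\log u/\log\log u\rfloor$. It needs $\Omega(\sqrt{\log u/\log\log u})$ expected reads against an oblivious adversary when $n\ge\log^3u$.
\end{enumerate}
These are results about the semantics of ELB-trees. The trees themselves are outside our model, since their searches help with rebalancing.

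The closest earlier work bounds the space needed by invisible readers. Berger, Keidar and Spiegelman~\cite{bks} and Wei~\cite{wei} prove exponential space bounds for registers whose value spans several words. Kuznetsov and Ravi~\cite{kr} show that wait-free invisible transactions force unboundedly many versions to be kept. Sulimany, Cory and Petrank~\cite{scp} rule out invisible reads for a class of adaptive snapshots. The answer to a search fits in one word, and here near-linear space turns out to suffice, at a price in time. Weaker conditions are known to make counting cheaper~\cite{hsw,rk}, but those gaps grow with the number of processes, while ours appears with two.

Concurrent search trees usually protect readers by having them write, as with hazard pointers~\cite{hp}, or by having them restart, as with version-based reclamation~\cite{vbr}. Ko's trie~\cite{ko} uses space at least proportional to $u$, and its wait-free predecessor query may fail during concurrent updates. We are not aware of an earlier bound of the form in item~1. For comparison, $\Theta(\log\log u)$ reads are needed even without concurrency when $n=\sqrt u$ and space is near-linear~\cite{pt}.

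Section 2 defines the model. Section 3 proves the lower bounds, by showing that a fast linearizable search would compress a random sequence of updates. Section 4 constructs the matching linearizable structure, and Section 5 constructs the structure with the ELB semantics. Both are first given for a single updater. Section 6 extends them to many lock-free updaters, and Section 7 summarizes the bounds.

\section{Definitions}

This section fixes the model and the two semantics. Logarithms are base 2.

Processes are asynchronous and share $m$ words of $w\le cL$ bits, each of which can be read atomically. Insert and Remove are called \emph{updates}. The set starts empty and never holds more than $n$ keys. Local computation is free. Throughout, $\varepsilon\in(0;1)$ and $c$ are constants, $n\le u^{1-\varepsilon}$, $n\le m\le u$, and $n$ and $u$ are sufficiently large. The upper bounds need $c$ to exceed an absolute constant.

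Under both semantics, every update takes effect at one point between its invocation and its response. For a search running from $t_1$ to $t_2$, let:
\begin{description}
\item[$E(t)$] be the set at time $t$;
\item[$\nxt_E(x)$] be the least key $e\ge x$ in $E$, or $\infty$ if there is none;
\item[$O$] be $\bigcap_{t\in[t_1;t_2]}E(t)$, the keys present throughout; and
\item[$U$] be $\bigcup_{t\in[t_1;t_2]}E(t)$, the keys present at some moment.
\end{description}
The result $e$ of Search($e_1,e_2$) is:
\begin{description}
\item[linearizable] if for some $t\in[t_1;t_2]$ it is the least key of $E(t)\cap[e_1;e_2]$, or is $0$ with that set empty;
\item[ELB-correct] if either $e=0$ and $O\cap[e_1;e_2]=\emptyset$, or $e\in U\cap[e_1;e_2]$ and no key of $O\cap[e_1;e_2]$ is less than $e$.
\end{description}

A randomized structure may give all processes the same random bits at no cost. An \emph{oblivious adversary} fixes three things without seeing those bits: the sequence of updates, the arguments of the search, and the number of updates completed before each read of the search.

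\section{Lower bound proof}

This section proves that linearizable searches are slow. There is one updater, which may use any amount of time and private memory. We treat deterministic structures until Theorem~\ref{thm-rand}.

The updates will place keys with random low-order bits, called tags, in an ever coarser pattern around the query. A search has to learn the tag of a key that was its successor. One word can be reserved for a few queries on a few scales, and the adversary avoids those scales. A word that helps many unrelated queries would reveal more tags than it has bits. The encoding argument is in the tradition of the cell-probe bounds of Fredman and Saks~\cite{fs} and Larsen~\cite{larsen}.

Let $\ell=\lfloor\varepsilon L/2\rfloor$ and $k=\lceil 20(c+3)/\varepsilon\rceil$, so that $k\ell\ge 8(w+2L+1)$. The construction has positive integer parameters $D\ge 2k$, $G$, $H$ and $W$, chosen later subject to
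\begin{equation}\label{par}
2GDH\le n,\qquad H\log D\le \ell/32,\qquad (D/k)^W\ge 4Hm/G .
\end{equation}
Put $N=D^H$, and let:
\begin{description}
\item[a block of level $j$] be an integer interval $(aD^j;(a+1)D^j]\subseteq[1;N]$, for integers $a\ge0$ and $0\le j\le H$;
\item[$\last_j(x)$] be the right end of the level $j$ block containing $x$; and
\item[$P_s$] consist of $s$ and the right ends of the maximal blocks contained in $[1;s-1]$, for $1\le s\le N$.
\end{description}
Each level contributes fewer than $D$ maximal blocks, so $|P_s|\le DH$.

Keys are tuples $\langle g,z,b,\tau\rangle$ of a group $g\in[1;G]$, a position $z\in[1;N]$, a bit $b$ and an $\ell$-bit tag $\tau$. They are numbered from 1 in lexicographic order. There are $2GN2^\ell\le n2^{33\ell/32}<u$ of them. A \emph{tag vector} $\theta$ assigns a tag $\theta(s,g,z)$ to every $s$, every $g$ and every $z\in P_s$. It defines the sets
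\[ E_0=\emptyset,\qquad E_s=\{\langle g,z,s\bmod 2,\theta(s,g,z)\rangle \mid g\in[1;G],\ z\in P_s\}. \]
The updates come in \emph{stages} $s=1,\dots,N$. Stage $s$ inserts $E_s$ in increasing order and then removes $E_{s-1}$ in decreasing order. The set never exceeds $2GDH\le n$ keys, and there are at most $nN<u$ updates.

The \emph{query} $(g,x)$ is Search($\langle g,x,0,0\rangle,u-1$). For $s\ge x$, write $A_s(g,x)$ for its answer in $E_s$. This is the key of group $g$ at the least position $z\ge x$ of $P_s$. We begin by locating the answers that a query can give.

\begin{lemma}\label{answers}
Let the query $(g,x)$ be invoked right after stage $s_1\ge x$ and respond right after stage $s_2\ge s_1$. A linearizable result is $A_s(g,x)$ for some $s\in[s_1;s_2]$.
\end{lemma}
\begin{proof}
At every moment of the search, the set is the union of one of $E_{s_1},\dots,E_{s_2}$ and a possibly empty initial segment of another. A successor exists, and it is the successor within the part that contains it. A successor within an initial segment of $E_s$ is also the successor within $E_s$.
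\end{proof}

\begin{lemma}\label{local}
If $j\ge1$ and $x\le s\le\last_j(x)$, the position of $A_s(g,x)$ lies in the level $j-1$ block containing $x$.
\end{lemma}
\begin{proof}
Call that block $X$. If $s\in X$, the position lies in $[x;s]\subseteq X$. Otherwise $X\subseteq[1;s-1]$, while the level $j$ block containing $X$ contains $s$. Then $X$ is maximal, so its right end is in $P_s$.
\end{proof}

Next we describe how the reads are scheduled. Fix $\theta$. An \emph{itinerary} is a nonempty sequence of \emph{heights} $j_1,\dots,j_q\in[1;H]$ with $j_{i+1}>j_i+W$. A \emph{run} consists of a query $(g,x)$ and an itinerary. In a run, the search is invoked just before its first read, and it makes its $i$'th read right after stage $\last_{j_i}(x)$. A search that finishes early is padded with reads of a fixed word. Searches do not write, so all runs see the same history of the memory.

A run \emph{succeeds} if after at most $q$ reads it returns $A_s(g,x)$ for some $s\in[\last_{j_1}(x);\last_{j_q}(x)]$. By Lemma~\ref{answers}, a linearizable search whose run does not succeed takes more than $q$ reads. For a successful run we fix one such $s$ and call it the \emph{stage} of the run. The \emph{critical read} is the first read $i$ with $\last_{j_i}(x)\ge s$.

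The \emph{class} of $(g,x)$ at height $j$ is the pair $(g,X)$, where $X$ is the level $j-1$ block containing $x$. Its \emph{checkpoint} is $\last_j(x)$. At each height, every checkpoint belongs to $GD$ classes. A word \emph{hits} a class of height $j$ if some successful run of a query in that class makes its critical read at height $j$, from that word.

For each height and each checkpoint, apply the following procedure to the $GD$ classes. While some word hits at least $k$ unmarked classes, \emph{mark} those classes and \emph{select} the word. When the procedure stops, a word is said to \emph{own} the unmarked classes that it hits. Thus a word owns fewer than $k$ classes for each height and checkpoint.

Call $\theta$ \emph{typical} if at every height at most a fraction $1/(4H)$ of the classes are marked. The next two lemmas show that marking and ownership are both rare.

\begin{lemma}\label{encode}
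A uniformly random $\theta$ is typical with probability at least $1-2H2^{-\ell/2}$.
\end{lemma}
\begin{proof}
Fix a height $j$. It has $\Gamma=GN/D^{j-1}$ classes. Suppose that $Q>\Gamma/(4H)$ of them are marked. For each marked class choose a \emph{witness}, which is a successful run showing that the class is hit by the word that marked it. A witness of stage $s$ for the class $(g,X)$ returns a key containing a tag $\theta(s,g,z)$, and $z\in X$ by Lemma~\ref{local}. The $Q$ witnesses therefore return $Q$ different coordinates of $\theta$. We encode $\theta$ in four parts:
\begin{enumerate}
\item A bitmap of the marked classes, followed by $x$, the stage and the itinerary of every witness. This takes at most $Q(5H+2\lceil\log N\rceil)\le Q\ell/4-1$ bits.
\item For each word selected at height $j$, its checkpoint, its address, and its content right after that stage. There are at most $Q/k$ such words. With a continuation bit for each and one final bit, this takes at most $(Q/k)(w+2L+1)+1\le Q\ell/8+1$ bits.
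\item The whole memory right after every stage divisible by $D^{j+W+1}$. By~\eqref{par}, the number of bits is at most
\[ \frac{Nmw}{D^{j+W+1}}=\frac{\Gamma mw}{GD^{W+2}}\le\frac{4Hm}{G}\cdot\frac{Qw}{D^{W+2}}\le\frac{Qw}{k}\le\frac{Q\ell}{8}. \]
\item The tags not returned by witnesses, in order of $(s,g,z)$.
\end{enumerate}

The decoder recovers $\theta$ stage by stage. Suppose it knows all tags of the stages before $s$. By running the updater it obtains the memory after each of those stages. It then replays every witness of stage $s$. The reads before the critical read occur after stages less than $s$, so their results are known. The result of the critical read is in part 2. Every later read has height at least $j+W+1$, so its result is in part 3. The replay yields the returned key, and with it a position and a tag. The other tags of stage $s$ come from part 4.

If $\theta$ has $M$ bits, the code has at most $M-Q\ell/2\le M-\ell/2$ bits. Fewer than $2^{M-\ell/2+1}$ vectors have such a code. A union bound over the $H$ heights finishes the proof.
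\end{proof}

\begin{lemma}\label{own}
Fix $\theta$, a word, and a set $J$ of $W$ heights. The word owns the classes of a uniformly random query at all heights in $J$ with probability at most $(k/D)^W/G$.
\end{lemma}
\begin{proof}
Take the heights of $J$ in decreasing order. For the largest height $j$, condition on the level $j$ block of $x$. The class is uniform among $GD$ classes with one checkpoint, so it is owned with probability at most $k/(GD)$. For each further height $j$, condition on $g$ and on the level $j$ block of $x$, which determine all higher classes. The class is uniform among $D$ classes with one checkpoint, so it is owned with probability at most $k/D$.
\end{proof}

Call a query \emph{clean} if none of its $H$ classes is marked. For typical $\theta$, at least $3/4$ of the queries are clean.

\begin{lemma}\label{fail}
A run of a clean query does not succeed if, for every $i$, the $i$'th word read does not own the query's class at height $j_i$.
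\end{lemma}
\begin{proof}
If the run succeeded, the word of its critical read would hit the query's class at the height of that read. The class is unmarked, so the word would own it.
\end{proof}

It remains to choose the itinerary. We do so first adaptively, and then at random.

\begin{theorem}\label{thm-det}
Let $h=\min(n,L)$. Every deterministic structure with linearizable read-only searches has an execution, with one updater and at most $u$ updates, in which a search takes $\Omega(h/\log(hm/n))$ reads.
\end{theorem}
\begin{proof}
Choose
\[ D=2k,\quad H=\left\lfloor\min\left(\frac{\ell}{32\log D},\frac n{2D}\right)\right\rfloor,\quad G=\left\lfloor\frac n{2DH}\right\rfloor,\quad W=\left\lceil\log\frac{4Hm}G\right\rceil. \]
Then~\eqref{par} holds, $H=\Theta(h)$ and $W=O(\log(hm/n))$. Let $q=\lfloor H/(2W)\rfloor$. We show that some search takes more than $q$ reads, which is immediate if $q=0$.

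Fix a typical $\theta$ (Lemma~\ref{encode}), and let $J_i=((2i-2)W;(2i-1)W]$ for $i=1,\dots,q$. A query is \emph{trapped} if, for some $i$, a single word owns its classes at all heights in $J_i$. By Lemma~\ref{own} and~\eqref{par}, the fraction of trapped queries is at most $qm(k/D)^W/G\le1/4$. Hence some query is clean and not trapped.

We build its itinerary one read at a time. The address of read $i$ is determined by the results of the earlier reads. Since the query is not trapped, there is a height $j_i\in J_i$ at which that word does not own the query's class. These heights form an itinerary, and the run does not succeed (Lemma~\ref{fail}).
\end{proof}

\begin{theorem}\label{thm-rand}
Let $n\ge L^3$. For every randomized structure whose read-only searches are always linearizable, an oblivious adversary with one updater and at most $u$ updates makes a search take $\Omega(\sqrt{L/\log(Lm/n)})$ expected reads.
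\end{theorem}
\begin{proof}
Choose
\[ D=kL^2,\quad H=\left\lfloor\frac{\ell}{32\log D}\right\rfloor,\quad G=\left\lfloor\frac n{2DH}\right\rfloor,\quad W=\left\lceil\log_L\frac{4Hm}G\right\rceil. \]
Then $G\ge1$, \eqref{par} holds, and $H/W=\Omega(L/\log(Lm/n))$. Let $q=\lfloor\sqrt{H/(5W)}\rfloor$, and again assume $q\ge1$. The range $[1;H]$ has room for $q$ windows of $4qW$ heights, separated by $W$ unused heights. The adversary draws $\theta$, the query, and a height $j_i$ from each window, all uniformly and independently.

Fix the random bits of the structure, and suppose $\theta$ is typical. Call a query trapped if a single word owns $W$ or more of its classes. By Lemma~\ref{own} and $H\le L$, the fraction of trapped queries is at most
\[ mH^WL^{-2W}/G\le mL^{-W}/G\le1/4. \]
So the query is clean and not trapped with probability at least $1/2$. Fix such a query. The address of read $i$ depends only on $j_1,\dots,j_{i-1}$, so that word owns the class at height $j_i$ with probability at most $W/(4qW)$. With probability at least $3/4$ this happens for no $i$, and Lemma~\ref{fail} applies.

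Together with Lemma~\ref{encode}, the search takes more than $q$ reads with probability at least $1/3$. This holds for every value of the random bits. By averaging, it holds over the random bits for some fixed choice of the adversary.
\end{proof}

Taking $L=n$ in Theorem~\ref{thm-det} gives a consequence for structures that work for all key lengths, such as B-trees. If a deterministic structure uses $n^{O(1)}$ words, and its linearizable read-only search has a worst-case bound depending on $n$ alone, that bound is $\Omega(n/\log n)$. The execution showing this has up to $2^n$ updates.

\section{Linearizable search proof}

This section constructs a trie that matches Theorem~\ref{thm-det}. When a subtree is created, its parent keeps the last answer that was valid for the whole subtree. A search that finds its subtree gone walks back up, and we show that the first answer it meets is recent enough. Reading in one direction and then the other goes back to Vidyasankar's register construction~\cite{vid}.

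Let $B\in[2;u]$ be a power of two and $d=\lceil L/\log B\rceil$. The \emph{nodes} of depth $i$ are the aligned intervals of length $B^{d-i}$ in $[0;B^d)$, and the nodes of depth $d$ are leaves. A node is \emph{occupied} if it contains a key and is neither a leaf nor the root. The memory contains:
\begin{description}
\item[tables] of $B$ words. One belongs permanently to the root, and the others form a pool.
\item[entries,] one in each table word that is not blank. An entry consists of the name of a node, an \emph{answer} and a pointer. It is \emph{open} if the pointer is nil, and \emph{closed} otherwise.
\item[the gap word] $(a,y)$, which asserts that the successor of every $x\in(a;y]$ is $y$. Initially it is $(-1,\infty)$.
\end{description}
Between updates, the root and every occupied node have a table with one entry per child, and all other tables are blank. The entry of an occupied node is closed and points to that node's table. Every other entry is open, and its answer is the common successor of all points in its node.

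An update first uses the trie to determine whether it changes the set. Suppose it inserts or removes $z$, turning $E^-$ into $E^+$. Let $a$ be the greatest key less than $z$, or $-1$, and let $y=\nxt_{E^+}(z)$. Successors change only on $(a;z]$, where they become $y$. The update proceeds as follows:
\begin{enumerate}
\item Write $(a,y)$ to the gap word. The update takes effect here.
\item For each node $v$ that becomes occupied, from the top down, fill a blank table with open entries for the children of $v$, all with the answer of $v$. Then point the entry of $v$ to this table, keeping its answer.
\item Set the answer to $y$ in every open entry whose node lies within $(a;z]$.
\item For each node $v$ that ceases to be occupied, from the bottom up, overwrite its entry with $(v,y,\mathrm{nil})$. Then blank its table and return the table to the pool.
\end{enumerate}

For Search($e_1,e_2$), let $x=e_1$ and let $v_i$ be the node of depth $i$ containing $x$. The search finds an answer as follows, and returns it if it is at most $e_2$. Otherwise it returns $0$.
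\begin{enumerate}
\item Read the gap word $(a,y)$. If $x\in(a;y]$, the answer is $y$.
\item Otherwise let $\alpha_1$ be the word for $v_1$ in the root table, and read $\alpha_1,\alpha_2,\dots$ in turn. If $\alpha_i$ is a closed entry named $v_i$, let $\alpha_{i+1}$ be the word for $v_{i+1}$ in the table it points to. If $\alpha_i$ is an open entry named $v_i$, take its answer.
\item If $\alpha_i$ is not named $v_i$, read $\alpha_{i-1},\alpha_{i-2},\dots$ again. Take the answer of the first $\alpha_j$ found to be named $v_j$, whether it is open or closed.
\end{enumerate}

We first record what the updates guarantee at all times.

\begin{lemma}\label{inv}
Every update restores the conditions that hold between updates. Moreover:
\begin{enumerate}
\item[(a)] During an update, the answer of any open entry is $\nxt_{E^-}(x)$ or $\nxt_{E^+}(x)$, for every $x$ in its node.
\item[(b)] A word becomes a closed entry only from an open entry with the same name and answer. It is then unchanged until it is opened.
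\item[(c)] While the entry of $v$ is closed, the table it points to holds the entries of the children of $v$.
\end{enumerate}
\end{lemma}
\begin{proof}
Step 2 copies answers that are valid for $E^-$ to subintervals, and it links a table only after filling it. At step 3, the node of an open entry is a leaf or contains no key of $E^-\cup\{z\}$. It therefore lies within $(a;z]$ or is disjoint from it, and after step 3 every open entry is valid for $E^+$. In step 4, the node $v$ contains $z$ but no key of $E^+$, so $y$ is the successor of all its points. Its table is blanked only after its entry is opened, and by then all entries in that table are open.
\end{proof}

Now consider a search that reads the gap word at time $t_0$ and continues to step 2. Call a value \emph{fresh at time $t$} if it equals $\nxt_{E(t')}(x)$ for some $t'\in[t_0;t]$.

\begin{lemma}\label{fresh-open}
At any time $t\ge t_0$, the answer of any open entry whose node contains $x$ is fresh.
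\end{lemma}
\begin{proof}
By Lemma~\ref{inv}, the answer is either current, or it is $\nxt_{E^-}(x)$ for an update in progress. If that update took effect after $t_0$, then $E^-$ was the set at some time in $[t_0;t]$. Otherwise the search read the gap word of this very update. Then $x\notin(a;y]\supseteq(a;z]$, so $\nxt_{E^-}(x)=\nxt_{E^+}(x)$.
\end{proof}

\begin{lemma}\label{fresh-closed}
Suppose a word holds an entry named $v_j$ at time $t$, and at some time in $[t_0;t]$ it did not hold a closed entry named $v_j$. Then its answer is fresh at time $t$.
\end{lemma}
\begin{proof}
If the entry is open, apply Lemma~\ref{fresh-open}. Otherwise the write that last closed it came after $t_0$. Just before that write the entry was open and had the same answer (Lemma~\ref{inv}b), and Lemma~\ref{fresh-open} applies at that time.
\end{proof}

\begin{theorem}\label{thm-trie}
With one updater, the trie is linearizable in executions of any length. It uses $O(nBd)$ words of $O(L)$ bits. A search takes at most $2d$ reads, and an update takes $O(Bd)$ steps. In particular, if $m\ge nL^2$, searches take $O(L/\log(m/n))$ reads.
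\end{theorem}
\begin{proof}
Leaf entries are open, and $\alpha_1$ is always named $v_1$. So a search ends within $1+d+(d-1)$ reads.

An answer found in step 1 is current when it is read, and an answer found in step 2 is fresh by Lemma~\ref{fresh-open}. Suppose step 3 stops at $\alpha_j$. In step 2, at some time $t_1$, this word was a closed entry named $v_j$ that pointed to the table containing $\alpha_{j+1}$. At a later time $t_2$, the search saw that $\alpha_{j+1}$ was not named $v_{j+1}$. By Lemma~\ref{inv}b and~c, $\alpha_j$ was opened between $t_1$ and $t_2$. The final read comes after $t_2$, so its answer is fresh by Lemma~\ref{fresh-closed}. In every case we linearize the search at a moment when its answer was the successor of $x$.

At most $nd$ tables are in use, and the free ones are kept on a stack. The keys next to a given point are found by scanning the tables on two paths. A table changed in step 3 belongs to the root, or to a node that contains a key of $E^-\cup\{z\}$ and meets $(a;z]$. Such a node contains $a$ or $z$, so an update touches $O(d)$ tables.

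For the last claim, let $B$ be the largest power of two not exceeding $(m/n)^{1/3}$. Then $m/(nB)\ge L^{4/3}$, so the trie fits in $m$ words.
\end{proof}

\section{ELB search proof}

This section shows that the bounds of Section 3 do not hold under the ELB semantics. We use Willard's binary search on the depth of a trie~\cite{willard}. As in the leaves of an ELB-tree, data are kept in unsorted slots, and here they stay in their slots for as long as they are needed.

Nodes are now binary, with depths $0,\dots,L$. Every node $v$ that contains a key has a one-word \emph{record}. It holds the name of $v$, the greatest key in $v$, and the least key in the right child of $v$, if there is one. Let $K=\lceil4L/\log L\rceil$, and let $R$ be the power of two in $[n;2n)$. The memory contains:
\begin{description}
\item[buckets,] $R$ for each depth. A $(K+1)$-wise independent hash function, known to all processes, assigns nodes to buckets. A bucket has $K$ slots for records and one \emph{directory} word.
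\item[a spare array] of $n$ slots, in which each key keeps one slot until it is removed.
\item[an overflow flag] and a \emph{transit word}, both initially clear.
\end{description}
The directory is a Patricia trie~\cite{patricia} on the names in the bucket. It stores only its shape, the bit positions at which it branches, and the slot numbers at its leaves. This takes $O(K\log L)=O(L)$ bits.

To \emph{look up} $v$, a search reads the directory, follows the bits of $v$ to a slot, reads that slot and compares the name. A record is written to its slot before it is listed in the directory, and it is erased after it is delisted. In between it is only updated in place. A lookup therefore takes at most two reads, and it finds any record that is listed throughout the lookup.

An update that inserts or removes $z$ writes $z$ to the transit word, adjusts the spare array and the records of the $L+1$ ancestors of $z$, and clears the transit word. An insertion takes effect at the first of these writes, and a removal at the last. If a new record does not fit in its bucket, the updater sets the overflow flag for good and stops maintaining the buckets. The updater finds the new contents using an ordinary sequential trie of $O(nL)$ words, which searches do not read.

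For Search($e_1,e_2$), again let $x=e_1$ and let $v_i$ be the node of depth $i$ containing $x$. Depth $i$ \emph{passes} if the lookup of $v_i$ finds a record whose greatest key is at least $x$. Every key that the search reads becomes a \emph{candidate}.
\begin{enumerate}
\item Read the transit word, and look up the root. Set $lo=0$ and $hi=L+1$.
\item While $hi-lo>1$, test depth $i=\lfloor(lo+hi)/2\rfloor$. Set $lo=i$ if it passes, and $hi=i$ otherwise.
\item Read the overflow flag. If it is set, discard the candidates taken from buckets and scan the spare array.
\item Read the transit word. Return the least candidate in $[e_1;e_2]$, or $0$.
\end{enumerate}

\begin{lemma}\label{sound}
Every candidate that is not discarded is in $U$.
\end{lemma}
\begin{proof}
An insertion takes effect before its key is stored anywhere else, and a removal takes effect after its key has been erased everywhere else. So every key in the transit word or the spare array belongs to the current set. The same holds for the buckets while the flag is clear.
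\end{proof}

\begin{lemma}\label{complete}
If $y\in O\cap[e_1;e_2]$, some candidate that is not discarded lies in $[x;y]$.
\end{lemma}
\begin{proof}
We may assume that neither read of the transit word returns $y$. Then $y$ is not in transit at any time between these reads. Indeed, as $y\in O$, an insertion of $y$ would have been in progress at the first read, and a removal would still be in progress at the second. So $y$ keeps its slot in the spare array, and a scan finds it.

Suppose instead that step 3 finds the flag clear. Throughout the lookups, every ancestor of $y$ has a listed record that describes a set containing $y$. Let $i^*$ be the depth of the deepest node containing both $x$ and $y$. Every tested depth $i\le i^*$ passes, so $hi>i^*$ always holds. The loop therefore ends with $lo\ge i^*$, and depth $lo$ has passed.

If $x=y$, then $lo=L$ and the record found contains $y$. Otherwise $x$ is in the left child of $v_{i^*}$ and $y$ is in the right child. If $lo>i^*$, the greatest key in the record of $v_{lo}$ lies in $[x;y)$. If $lo=i^*$, the record gives the least key of the right child, which lies in $(x;y]$.
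\end{proof}

\begin{theorem}\label{thm-elb}
With one updater, the structure is ELB-correct in every execution. It uses $O(nL^2/\log L)$ words of $O(L)$ bits, and updates take $L^{O(1)}$ steps. A search never takes more than $O(n+\log L)$ reads. Moreover:
\begin{enumerate}
\item If $n\le K$, the structure needs no randomness, and every search takes $O(\log L)$ reads.
\item For any sequence of at most $u$ updates fixed in advance, with probability at least $1-1/u$ every search takes $O(\log L)$ reads, however it is scheduled. Hence each search takes $O(\log L)$ expected reads.
\end{enumerate}
\end{theorem}
\begin{proof}
Correctness follows from Lemmas~\ref{sound} and~\ref{complete}. The buckets dominate the space, with $(L+1)R(K+1)$ words. A search that finds the flag clear takes $O(\log L)$ reads.

Each depth has at most $n$ records. If $n\le K$, no bucket overflows, even with a constant hash function. In general, for a fixed set and depth, some $K+1$ nodes share a bucket with probability at most $\binom n{K+1}R^{-K}\le n/(K+1)!$. Since $(K+1)!=u^{4-o(1)}$, a union bound over $u$ sets and $L+1$ depths gives an overflow probability of at most $1/u$.
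\end{proof}

\section{Lock-freedom}

The searches above are wait-free, since their number of reads is bounded. This section lets $p\le u$ processes perform lock-free updates using compare-and-swap (CAS), with searches unchanged. The updaters cooperate to execute the single-updater program one instruction at a time. We use the standard ideas of helping~\cite{herlihy} and bounded stamps~\cite{am}, and give the details because searches must still be able to read every word directly.

Extend each word with a \emph{stamp} in $[0;2p]$, which searches ignore. Each updater has two announcement words, so it can be linked to two words at a time.
\begin{description}
\item[Link($\alpha$)] reads $\alpha$, announces its address and stamp, and reads $\alpha$ again. It repeats this until the two reads agree.
\item[Validate($\alpha$)] tests whether $\alpha$ still has the linked content.
\item[Store($\alpha,v$)] reads all $2p$ announcements and picks a stamp not announced for $\alpha$. It then tries to CAS $\alpha$ from the linked content to $v$ with that stamp.
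\end{description}

\begin{lemma}\label{llsc}
A Validate or Store succeeds exactly when no Store to the word has succeeded since the last read of the corresponding Link.
\end{lemma}
\begin{proof}
If no Store has succeeded, the content is unchanged. For the converse, use induction over the execution, and let $\sigma$ be the linked stamp. The first Store to succeed after the Link was itself linked to stamp $\sigma$, so it chose another stamp. Every later successful Store was linked after the previous success, so it saw the announcement of $\sigma$ and avoided it. Thus $\sigma$ does not reappear while it is announced.
\end{proof}

Both single-updater programs can keep their data in shared memory and run with $O(1)$ registers of $O(L)$ bits. A \emph{control word} $Z$ is either idle or holds the registers, the program counter and the identity of the caller. The last instruction of an update writes its result, along with a flipped bit, to a result word of the caller. An updater repeats the following:
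\begin{enumerate}
\item Link $Z$. If the bit in its own result word has flipped, return the result.
\item If $Z$ is idle, Store the initial state of its own update in $Z$.
\item If $Z$ is about to read $\alpha$, read $\alpha$ and Store the next state in $Z$.
\item If $Z$ is about to write $v$ to $\alpha$, Link $\alpha$. If the linked value is not $v$ and Validate($Z$) succeeds, Store $v$ in $\alpha$. Then read $\alpha$, and if its value is $v$, Store the next state in $Z$.
\end{enumerate}

\begin{lemma}\label{sim}
Apart from stamps, the words of the structure change exactly as in an execution with one updater. Each update is executed at most once, and takes effect between its invocation and its response.
\end{lemma}
\begin{proof}
We show by induction that a Store to $\alpha$ succeeds only while the instruction that prompted it is current. The Validate shows that the instruction was current when $\alpha$ was linked, and the value was then not $v$. The instruction ends only after $\alpha$ is seen to hold $v$, and by induction only $v$ is stored in $\alpha$ while it is current. So some Store to $\alpha$ succeeds between the Link and the end of the instruction. A later attempt with that Link fails (Lemma~\ref{llsc}).

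Each write instruction thus changes its word at most once, to the right value. A successful Store in step 3 uses a value that was read while the read instruction was current. Only the caller starts its update, and step 1 prevents a second start. The caller returns only after the result is written.
\end{proof}

\begin{theorem}\label{thm-lf}
Both structures support $p\le u$ lock-free updaters, with $O(p)$ additional words and $O(\log p)$ additional bits per word. Their semantics and their worst-case search bounds are unchanged.
\end{theorem}
\begin{proof}
The semantics and the search bounds follow from Lemma~\ref{sim}. Suppose that from some time on no update returns, although some updater takes infinitely many steps. Only finitely many updates are invoked, and each has finitely many instructions. So only finitely many Stores succeed. After the last of them every Link terminates, and in its next full iteration the running updater either returns or completes a successful Store. This is a contradiction.
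\end{proof}

This construction guarantees progress, but it does not let updates run in parallel. The probabilistic bound in Theorem~\ref{thm-elb} carries over when the order of the updates is fixed independently of the hash function.

\section{Conclusion}

This technical report has bounded the cost of finding the least key in a range without writing to memory. For words of $O(\log u)$ bits, $\log u\le n\le u^{1-\varepsilon}$ and $n\log^2u\le m\le u$, Theorems~\ref{thm-det} and~\ref{thm-trie} show that deterministic linearizable search takes $\Theta(\log u/\log(m/n))$ reads in the worst case. With $L=\log u$ and $m=nL^2$, Theorems~\ref{thm-det}, \ref{thm-rand} and~\ref{thm-elb} compare the two semantics as follows:
\begin{center}
\begin{tabular}{lll}
Setting & Linearizable & ELB\\ \hline
Deterministic, $n=\lfloor L/\log L\rfloor$ & $\Omega(L/\log^2L)$ & $O(\log L)$\\
Randomized, $L^3\le n\le u^{1-\varepsilon}$ & $\Omega(\sqrt{L/\log L})$ & $O(\log L)$
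\end{tabular}
\end{center}
The second row counts expected reads against an oblivious adversary with at most $u$ updates. We do not know whether its lower bound is tight, or whether the ELB bound can be reached deterministically for large $n$.

\begin{thebibliography}{99}
\bibitem{am} J.~H. Anderson and M.~Moir. Universal constructions for multi-object operations. PODC, 1995.
\bibitem{bks} A.~Berger, I.~Keidar and A.~Spiegelman. Integrated bounds for disintegrated storage. DISC, 2018. arXiv:1805.06265.
\bibitem{elb} L.~F. Bonnichsen, S.~Karlsson and C.~W. Probst. ELB-trees: an efficient and lock-free B-tree derivative. Technical report, arXiv, August 2013.
\bibitem{fs} M.~Fredman and M.~Saks. The cell probe complexity of dynamic data structures. STOC, 1989.
\bibitem{herlihy} M.~Herlihy. Wait-free synchronization. ACM TOPLAS 13(1), 1991.
\bibitem{hsw} M.~Herlihy, N.~Shavit and O.~Waarts. Linearizable counting networks. Distributed Computing 9(4), 1996.
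\bibitem{ko} J.~Ko. A lock-free binary trie. arXiv:2405.06208, 2024.
\bibitem{kr} P.~Kuznetsov and S.~Ravi. On partial wait-freedom in transactional memory. arXiv:1407.6876, 2014.
\bibitem{larsen} K.~G. Larsen. The cell probe complexity of dynamic range counting. STOC, 2012.
\bibitem{hp} M.~M. Michael. Hazard pointers: safe memory reclamation for lock-free objects. IEEE TPDS 15(6), 2004.
\bibitem{patricia} D.~R. Morrison. PATRICIA: practical algorithm to retrieve information coded in alphanumeric. JACM 15(4), 1968.
\bibitem{pt} M.~P\u{a}tra\c{s}cu and M.~Thorup. Time-space trade-offs for predecessor search. STOC, 2006; and Randomization does not help searching predecessors. SODA, 2007.
\bibitem{rk} A.~Rinberg and I.~Keidar. Intermediate value linearizability: a quantitative correctness criterion. DISC, 2020.
\bibitem{vbr} G.~Sheffi, M.~Herlihy and E.~Petrank. VBR: version based reclamation. DISC, 2021.
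\bibitem{scp} N.~Sulimany, T.~Cory and E.~Petrank. Adaptive snapshots require visible reads. arXiv:2608.13705, 2026.
\bibitem{vid} K.~Vidyasankar. Converting Lamport's regular register to atomic register. Information Processing Letters 28(6), 1988.
\bibitem{wei} Y.~Wei. Space complexity of implementing large shared registers. arXiv:1808.00481, 2018.
\bibitem{willard} D.~E. Willard. Log-logarithmic worst-case range queries are possible in space $\Theta(N)$. Information Processing Letters 17(2), 1983.
\end{thebibliography}

\end{document}
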